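# The Price of Causality in Scheduling D2D Consensus for Semi-Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-decentralized learning scheme TT-HF of Lin et al., a cluster of $s$ devices decides after every gradient step how many device-to-device (D2D) consensus rounds to run, so that each device stays within a tolerance of the cluster average. We determine how close any causal rule can come to the cheapest schedule in hindsight, when the rule may exceed the tolerance by a slack factor $\rho$. On a ring, for $12\le\rho\le c\ln s$, the optimal competitive ratio is
$$s^2\,(\rho/\ln s)^{\Theta(\rho)},$$
with or without randomization. In particular, at any constant slack there are strongly convex learning tasks on which $\mathrm{polylog}(s)$ rounds suffice, yet every causal rule needs $s^2/\mathrm{polylog}(s)$. A slack of order $\log s$ is necessary and sufficient for a constant ratio: we obtain ratio $3$ on every graph with lazy weights. If only the root-mean-square error is constrained, the logarithm disappears. The critical slack for deterministic rules is then exactly $2/(1+\lambda_-)$, where $\lambda_-\ge0$ is the smallest eigenvalue of the consensus matrix.

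**Index Terms:** Semi-decentralized federated learning, D2D communications, event-triggered consensus, competitive analysis, lower bounds.

## I. Introduction

Federated learning over wireless networks is often limited by the cost of uplink transmissions. Lin, Hosseinalipour, Azam, Brinton and Michelusi [1] reduce this cost with *two timescale hybrid federated learning* (TT-HF). Devices average their models within clusters over D2D links, and the server samples one device per cluster. The scheme converges at rate $\mathcal O(1/t)$ provided the consensus error is kept below $\eta_t\phi$, where $\eta_t$ is the step size and $\phi$ is a constant. Its efficiency thus depends on how cheaply this tolerance can be maintained.

### A. Scheduling Consensus Without Knowing the Future

The controller of [1, Sec. IV] chooses the number of D2D rounds at step $t$ as
$$\Gamma_t=\max\Big\{0,\Big\lceil \log\frac{\eta_t\phi}{\sqrt s\,\Upsilon_t}\Big/\log\lambda\Big\rceil\Big\}.\tag{1}$$
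Here $\Upsilon_t$ is the diameter of the local models and $\lambda$ is the contraction factor of one round. This rule keeps *every device* within the tolerance, although the convergence theorem uses only the *mean square* of the errors. Lin et al. observe that planning the cost of an interval requires non-causal information, and they substitute a predictor.

We ask how far this controller can be improved, measured against the cheapest schedule for the same gradients. The answer depends sharply on which of the two error requirements is imposed.

### B. Related Work

Several works choose the number of consensus rounds from a convergence bound [1]–[3]. Ren, Michelusi and Larsson [4] recently optimized such a bound under a communication budget. Other methods trigger communication when the models drift apart [5]–[7], and our rule in Sec. IV-C is a gossip version of the variance triggers of [5], [6]. These works do not compare the number of rounds with the best schedule for the realized input.

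The survey [8] identifies the lack of performance guarantees as a gap in event-triggered consensus. Meister et al. [9] compare one triggering rule with periodic communication under Brownian inputs, when each event restores exact consensus. They show that periodic communication wins in large networks.

The closest worst-case results concern *online tracking* [11], [12], where an observer keeps a remote estimate within a tolerance and logarithmic competitive ratios are obtained for scalar data. There, a message overwrites the estimate. A consensus round removes only part of the error, so earlier decisions persist on many timescales. This is the source of our polynomial lower bound. To our knowledge, no lower bound covering all causal schedules of consensus rounds was known.

We borrow several ideas. Competitive analysis with extra resources and potential functions goes back to [10]. The divergence of $\sum_n\|V^n-V^{n+1}\|$ that we exploit is the known obstruction to maximal regularity in the supremum norm [13]. Lemma 3 is an exponential counterpart of $L^p$ maximal regularity [14], and its proof adapts the Bellman function for the Carleson embedding theorem [15]. The schedule in Sec. IV-A is in the spirit of the counting schemes of [16]. All proofs below are self-contained.

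### C. Outline and Summary of Contributions

- We formulate D2D scheduling as an online problem, and show that its hard inputs arise from strongly convex tasks satisfying the assumptions of [1] (Sec. II).
- We prove that under the per-device requirement, every causal controller with slack $o(\log s)$ loses a factor $s^{2-o(1)}$ on a ring (Sec. III).
- We match this bound up to the constant in the exponent, and show that slack $\mathcal O(\log s)$ gives ratio $3$ on every graph with lazy weights (Secs. IV-A and IV-B).
- We find the exact critical slack for deterministic controllers under the mean-square requirement (Sec. IV-C).

## II. System Model and Benchmark

### A. Consensus Error Dynamics

Consider one cluster of $s$ devices during one interval of $\tau$ gradient steps, which we call *slots*. As in [1], the consensus matrix $V$ is symmetric, nonnegative and stochastic, and $V-\mathbf 1\mathbf 1^\top/s$ has spectral radius $\lambda<1$. We call $V$ *lazy* if $V_{ii}\ge1/2$ for all $i$. The *ring* is the cycle with $V_{ii}=1/2$ and $V_{i,i\pm1}=1/4$.

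Let $\mathcal X$ be the space of $s\times M$ matrices whose rows add up to zero. Row $x_t(i)$ of $x_t\in\mathcal X$ is the difference between the model of device $i$ and the cluster average. The interval begins with a broadcast, so
$$x_0=0,\qquad \tilde x_t=x_{t-1}+b_t,\qquad x_t=V^{\Gamma_t}\tilde x_t .\tag{2}$$
The *input* $b_t\in\mathcal X$ is $-\eta_{t-1}$ times the centered matrix of local gradients. We use two norms, in both of which $V$ is nonexpansive:
$$\|x\|_{\max}=\max_i\|x(i)\|,\qquad \|x\|_{\rm rms}=\Big(\frac1s\sum_i\|x(i)\|^2\Big)^{1/2}.$$
Rule (1) bounds the first, through [1, Lemma 1]. The second appears in [1, Condition 1].

### B. Causal Controllers and the Clairvoyant Benchmark

We fix one of the two norms and scale the tolerance to $1$.

**Definition 1.** For an input $b=(b_1,\dots,b_\tau)$, $\mathrm{OPT}(b)$ is the least total number of rounds among schedules for which (2) has error at most $1$ at the end of every slot.

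**Definition 2.** A *controller with slack $\rho$* chooses $\Gamma_t$ from $V$, $\tau$, $b_1,\dots,b_t$ and possibly a random seed, and always ensures $\|x_t\|\le\rho$. It has *ratio* $C$ if $\mathbb E\sum_t\Gamma_t\le C\cdot\mathrm{OPT}(b)$ for every input $b$ of every length.

As in the cost model of [1], we count rounds of model exchange and do not charge for monitoring the error. Our lower bounds therefore hold even if the controller sees all local models.

**Remark 1.** Rule (1), run with any tolerance $\rho$, has ratio $\Omega(s^2\log s)$ on even rings in both norms. On the scalar input $b_1(i)=(-1)^i\rho$ it uses at least $\ln(2\sqrt s)/\ln(1/\lambda)$ rounds, with $\lambda=\cos^2(\pi/s)$. One round suffices, since $Vb_1=0$.

### C. Relation to TT-HF

In TT-HF the tolerance decays and the gradients depend on the schedule. Neither feature weakens our lower bounds.

**Proposition 1.** *Fix $V,M,\tau$, a bound $\bar b$, and $\chi>1$. There are a step size $\eta_t=2/(t+\alpha)$, a constant $\phi$, an initial model in $\mathbb R^{M+1}$, and numbers $\pi_t$ with $\pi_t\le\eta_t\phi\le\chi\pi_t$, such that every input with $\|b_t\|_{\max}\le\bar b$ is realized by local losses with these properties:*

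1. *Each loss is $\frac12$-strongly convex and $2$-smooth, and their average is $\frac12\|w\|^2$.*
2. *Under every schedule, TT-HF with exact gradients has consensus error $\pi_t\cdot(0,x_t)$, with $x_t$ given by (2).*
3. *The gradients computed through slot $t$ depend on the input only through $b_1,\dots,b_t$.*

*Proof:* See Appendix A.

These single-cluster tasks have no gradient noise and zero gradient diversity in the sense of [1]. Any TT-HF controller that uses past models and gradients to keep the error below $\rho\eta_t\phi$ induces a controller with slack $\chi\rho$ on these inputs. The schedule attaining $\mathrm{OPT}(b)$ meets the tolerance $\eta_t\phi$ in an actual run.

**Remark 2.** Our upper bounds hold for every input, hence for the gradients realized during training. With $\eta_t=\gamma/(t+\alpha)$, scaling by the largest tolerance in the interval multiplies the slack by at most $1+\tau/\alpha$. The consensus condition of [1, Theorem 2] then holds with $\phi$ multiplied by the slack.

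The benchmark uses the same realized gradients. If another run has inputs $b'$ with $\sum_t\|b_t-b'_t\|\le\theta$ and meets tolerance $1$, its schedule meets tolerance $1+\theta$ on $b$. Our guarantees extend to that comparison at a further factor $1+\theta$ in slack.

## III. Lower Bound for Per-Device Consensus Control

Remark 1 might suggest that rule (1) only needs a sharper error estimate. Our main result shows that nearly all of its factor $s^2$ is unavoidable.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $V$ be the ring, let $1\le\rho\le c\ln s$, and put $\Lambda=(\ln s)/\rho$. There is a random input with $M=1$ and finite support such that*
$$\tau\le\Lambda^{C\rho}\quad\text{and}\quad \mathrm{OPT}(b)\le\Lambda^{C\rho}\quad\text{always},$$
*while every randomized controller with slack $\rho$ in $\|\cdot\|_{\max}$ satisfies*
$$\mathbb E\sum_t\Gamma_t\ \ge\ s^2\Lambda^{-C\rho}.$$
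*In particular, its ratio is at least $s^2(\rho/\ln s)^{2C\rho}$.*

*Proof:* See Appendix B.

The idea is to add a bump of width $\sqrt a$ to the models, and later subtract what a hidden reference schedule has left of it. A controller whose number of rounds in between was very different retains a residue of constant height. That residue survives for about $a$ further rounds. Residues of different widths can be stacked at one device, while the reference never carries more than one bump there. We force the controller either to accumulate more than $\rho$ in residues or to run nearly $s^2$ rounds.

For constant $\rho$, the bound is $s^2/\mathrm{polylog}(s)$ and needs only polylogarithmically many slots. It remains $s^{2-o(1)}$ for all $\rho=o(\log s)$. Since $\mathcal O(s^2)$ rounds mix the ring, no causal rule is much better in the worst case than mixing the whole cluster at every violation.

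## IV. Adaptive Control Algorithms and Their Optimality

### A. Matching the Lower Bound on the Ring

To limit the number of stacked residues, we use bursts of very uneven lengths. Let $K=\lfloor\log_{12}s^2\rfloor$ and $D=\lfloor(\rho-7)/5\rfloor$. List the sums of at most $D$ distinct elements of $\{1,3,\dots,3^{K-1}\}$ as $0=u_0<u_1<\dots<u_R$.

**Algorithm 1.** Work in phases. Call slot $t$ a *trigger* if $\|\tilde x_t\|_{\max}>\rho$, and run no rounds in other slots. At the $j$th trigger of a phase:

1. Run a burst of $2R(u_j-u_{j-1})$ rounds.
2. If $j=R$, or if the error now exceeds $\rho-2$, continue until the error is at most $1$ and end the phase.

**Theorem 2.** *On the ring, for $12\le\rho\le\ln s$, Algorithm 1 has slack $\rho$ in $\|\cdot\|_{\max}$ and ratio at most $\rho\,s^2(\rho/\ln s)^{\rho/17}$.*

*Proof:* See Appendix C.

When $c$ is small, the leading factor $\rho$ is absorbed by halving the exponent. Theorems 1 and 2 thus give the optimal ratio $s^2(\rho/\ln s)^{\Theta(\rho)}$ for $12\le\rho\le c\ln s$.

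### B. Logarithmic Slack on General Graphs

**Algorithm 2.** In each slot, run rounds as long as the current error $x$ satisfies $\frac1s\sum_i\cosh(\|x(i)\|/60)>8$.

**Theorem 3.** *For every lazy $V$ and every $M$, Algorithm 2 has slack $60\ln(16s)$ in $\|\cdot\|_{\max}$ and ratio $3$.*

*Proof:* See Appendix D.

Neither guarantee depends on the spectral gap or on $\tau$. By Theorem 1, a sufficiently small multiple of $\ln s$ as slack forces a ratio of at least $s$ on the ring. The order of the slack is therefore optimal.

### C. The Exact Threshold for the Mean-Square Error

Let $\lambda_-$ be the smallest eigenvalue of $V$, and define $\rho_*=2/(1+\lambda_-)$.

**Algorithm 3.** In each slot, run rounds as long as $\|x\|_{\rm rms}>\rho$.

**Theorem 4.** *Consider the norm $\|\cdot\|_{\rm rms}$.*

*(a) For every $V$ and every $\rho>\rho_*$, Algorithm 3 has ratio*
$$\max\Big\{1,\ \frac{\rho\,\rho_*^2}{4(\rho-\rho_*)}\Big\}.$$

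*(b) Let $\lambda_-\ge0$, $M\ge2$ and $\rho<\rho_*$. For every deterministic controller with slack $\rho$ and every $\tau$, there is an input with $\mathrm{OPT}(b)\le1$ on which the controller runs at least $\tau-1$ rounds.*

*Proof:* See Appendix E.

### D. Main Takeaways

The per-device and mean-square requirements give the same convergence guarantee in [1], but their online costs differ greatly. At slack $3$ on the ring, the first forces a ratio of $s^2/\mathrm{polylog}(s)$, while the second admits ratio $3$. A controller should therefore monitor the mean-square error.

The constants in Theorems 1–3 are not optimized, and those results describe large clusters. Theorem 4 is useful at any size. The experiments of [1] use five devices per cluster and edge weights $1/8$, so $\lambda_-\ge3/8$. For those matrices, without outages, Algorithm 3 with slack $3.1$ never runs more rounds than the clairvoyant schedule.

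## V. Conclusion and Future Work

We characterized the cost of scheduling D2D consensus causally. For per-device accuracy on a ring, it is nearly quadratic in the cluster size until the slack becomes logarithmic. For mean-square accuracy, it is constant above an explicit threshold.

Our results concern schedules of a fixed consensus matrix within given aggregation intervals. Time-varying graphs, accelerated consensus, and the randomized threshold in Theorem 4 remain open.

## Notation and Facts for the Appendices

A *reference* is a schedule $\Gamma^*_t$ whose states $\tilde y_t,y_t$ in (2) satisfy $\|y_t\|\le1$. Put $d_t=x_t-y_t$ and $L=I-V$. Inputs cancel in the difference, so $\tilde x_t-\tilde y_t=d_{t-1}$.

On the ring, $(V^mg)(v)=\mathbb E\,g(v+S_m\bmod s)$, where $S_m+m$ is binomial with parameters $(2m,1/2)$. Thus $\mathbb ES_m^2=m/2$ and $\Pr(S_m=k)\le(\pi m)^{-1/2}$.

In each slot, call the first $\min\{\Gamma_t,\Gamma_t^*\}$ rounds *common*. The remaining rounds are either *controller-only*, with the reference resting at $y_t$, or *reference-only*, with the controller resting at $x_t$.

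**Fact 1.** *Let $\Phi\ge0$ be a function of the current difference, with $\Phi(0)=0$. Suppose that common rounds do not increase $\Phi$, each controller-only round decreases it by at least $A>0$, and the $m$ reference-only rounds of any slot together increase it by at most $mB$. Then $\sum\Gamma_t\le\max\{1,B/A\}\sum\Gamma^*_t$.*

Indeed, summing the changes gives $A\sum(\Gamma_t-\Gamma_t^*)^+\le B\sum(\Gamma_t^*-\Gamma_t)^+$, and common rounds cost both schedules equally.

## Appendix A: Proof of Proposition 1

Let $\pi_t=\prod_{j<t}(1-\eta_j)$ and $\phi=1/\eta_0$. For $\alpha>2$,
$$\pi_t=\frac{(\alpha-1)(\alpha-2)}{(t+\alpha-1)(t+\alpha-2)}\le\frac{\alpha}{t+\alpha}=\eta_t\phi .$$
Both sides tend to $1$ as $\alpha\to\infty$. A large $\alpha$ therefore gives $\eta_t\phi\le\chi\pi_t$ for $t\le\tau$, and also meets the step-size condition of [1, Theorem 2].

Write $w=(w^0,z)\in\mathbb R\times\mathbb R^M$, and start from $(A,0)$. Fix a smooth function $\Psi$ equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define
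$$F_i(w)=\frac{\|w\|^2}{2}-\sum_{t=1}^\tau\frac{\pi_t}{\eta_{t-1}}\langle b_t(i),z\rangle\,\Psi\Big(\frac{w-(A\pi_{t-1},0)}{W}\Big).$$
Each summand has Hessian of norm $\mathcal O(\bar b/(\eta_\tau W))$. Choose $W>\tau\bar b$ so that this is at most $1/2$. Then choose $A$ so large that the summands have disjoint supports. Since $\sum_ib_t(i)=0$, property 1 follows.

Suppose device $i$ holds $\pi_{t-1}(A,x_{t-1}(i))$. Because $\|x_{t-1}(i)\|\le\tau\bar b<W$, the $t$th cutoff equals $1$ near this point and the others vanish. The gradient step therefore leads to $\pi_t(A,x_{t-1}(i)+b_t(i))$. Induction gives properties 2 and 3. ∎

## Appendix B: Proof of Theorem 1

Part I builds a random schedule that cannot be imitated causally. Part II converts failed imitation into consensus error. Part III chooses the parameters.

**(Part I) A schedule that cannot be imitated.** Fix $Q=64$ and $q=1+1/(4Q)$. For a set $I$ of slots, let $N(I)=\sum_{t\in I}\Gamma_t$ and $N^*(I)=\sum_{t\in I}\Gamma^*_t$.

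A *pulse* $(I,a,\sigma)$ consists of a nonempty interval $I$ of slots, a scale $a\ge1$, and a sign $\sigma$. Given a slot $T>\max I$, put $A=N((\max I,T])$. The pulse is *exposed at $T$* if
$$\begin{aligned}&A+N^*(I)\le a\ \text{ and }\ N(I)\ge Qa,&&\text{when }\sigma=+,\\ &A+N(I)\le a\ \text{ and }\ N^*(I)\ge Qa,&&\text{when }\sigma=-.\end{aligned}$$
A *pattern* is a set of pulses whose intervals are disjoint and end before slot $\tau$.

**Lemma 1.** *There are absolute constants $\kappa,C_0\ge2$ such that the following holds. Let $D\ge2$ be even, let $K\ge\kappa D$ be an integer, let $n=q^K$, and let $P\ge(C_0K/D)^{3D}$. There exist:*

- *a random schedule $\Gamma^*$ on $\tau\le P$ slots, with at most $P$ rounds;*
- *a fixed family of at most $P$ patterns, each with at most $D$ pulses of scale at most $6Q^2n$.*

*Suppose each $\Gamma_t$ depends only on $\Gamma^*_1,\dots,\Gamma^*_{t-1}$ and an independent seed. Then, with probability at least $1/2$, either $\sum_t\Gamma_t\ge n$, or some pattern in the family has at least $D/2$ pulses, all of which are exposed at a common slot.*

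*Proof. Construction.* Put $H=5Q^2$ and $u=\sqrt q$. Choose an integer $\kappa\ge2$ with $(H+2)u^{-\kappa}\le1-1/u$, and put $n_r=q^{\kappa r}$. Define blocks $\mathcal B(r,k)$ for $k\ge\kappa r$ as follows.

- The leaf $\mathcal B(0,k)$ is one slot with $\Gamma^*=0$.
- For $r\ge1$, the block $\mathcal B(r,k)$ consists of a *lottery* of $J$ slots, followed by the children $\mathcal B(r-1,j)$ for $j=\kappa r,\dots,k$, in that order. A uniformly random slot $t^*$ of the lottery has $\Gamma^*_{t^*}=\lceil Hn_r\rceil$. Its other slots have $\Gamma^*=0$.

All lotteries are independent, and the schedule is $\mathcal B(D,K)$. Each block in it is identified by a nonincreasing sequence in $\{0,\dots,K\}$ of length at most $D$. The number of blocks is thus at most
$$B=\binom{K+D+1}{D}\le(3eK/D)^D.$$
We take $J=\lceil24Q^3(2B)^{2/D}\rceil$.

*Cost of the reference.* Let $W(r,k)$ be the number of reference rounds in $\mathcal B(r,k)$. We claim $W(r,k)\le(H+2)u^{k+\kappa r}$, which is clear for $r=0$. If it holds for $r-1$, then
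$$\sum_{j=\kappa r}^kW(r-1,j)\le\frac{(H+2)u^{-\kappa}}{1-1/u}\,u^{k+\kappa r}\le u^{k+\kappa r}\le q^k.\tag{3}$$
The lottery adds at most $(H+1)n_r\le(H+1)u^{k+\kappa r}$ rounds, which completes the induction.

*Few lotteries are caught.* Call a lottery of level $r$ *caught* if $\Gamma_{t^*}>n_r$ and the controller runs fewer than $6Q^3n_r$ rounds from the start of the lottery through $t^*$.

Condition on the seed and on all earlier lotteries. Let $\gamma_j$ be the controller's response in the $j$th slot of this lottery when $t^*$ is not among its first $j-1$ slots. The numbers $\gamma_j$ are then fixed. At most $6Q^3$ indices satisfy both $\gamma_j>n_r$ and $\gamma_1+\dots+\gamma_j<6Q^3n_r$. So the conditional probability of being caught is at most $6Q^3/J$.

Consequently, the probability that some leaf has at least $D/2$ ancestors with caught lotteries is at most
$$B\,2^D(6Q^3/J)^{D/2}\le1/2.$$
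Assume from now on that no leaf does, and that $\sum_t\Gamma_t<n$.

*Finding the pulses.* Call $\mathcal B(r,k)$ *cheap* if the controller runs fewer than $q^k$ rounds in it. The root is cheap. The last child of a cheap block is also cheap, since it has the same index $k$. Descend from the root, always to the *first* cheap child, until reaching a leaf slot $T$.

Consider an ancestor of $T$ at level $r$ whose lottery is not caught. Let $\mathcal B(r-1,i)$ be its first cheap child, and let $E$ be the set of slots after $t^*$ and before that child. The controller runs fewer than $q^i$ rounds from the start of that child through $T$. By (3), and because the earlier children are not cheap,
$$N^*(E)\le q^i,\qquad N(E)\ge\sum_{j=\kappa r}^{i-1}q^j=4Q(q^i-n_r).\tag{4}$$

*Case 1: $N(E)\ge2Qq^i$.* The pulse $(E,2q^i,+)$ is exposed at $T$.

If Case 1 fails, then (4) gives $q^i<2n_r$. Hence
$$N((t^*,T])<(2Q+1)q^i<(4Q+2)n_r.$$

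*Case 2: Case 1 fails and $\Gamma_{t^*}\le n_r$.* The pulse $(\{t^*\},5Qn_r,-)$ is exposed at $T$, because $4Q+3\le5Q$ and $\Gamma^*_{t^*}\ge5Q^2n_r$.

*Case 3: Case 1 fails and $\Gamma_{t^*}>n_r$.* Let $I$ be the part of the lottery up to and including $t^*$. Since the lottery is not caught, $N(I)\ge6Q^3n_r$. Moreover,
$$N^*(I)+N((t^*,T])\le(5Q^2+4Q+3)n_r\le6Q^2n_r.$$
So $(I,6Q^2n_r,+)$ is exposed at $T$.

We obtain at least $D/2$ exposed pulses. Their intervals are disjoint, since each precedes the child in which the descent continues.

*The family.* Form patterns in all possible ways as follows. Choose a leaf. For each of its $D$ ancestors, choose either no pulse, or a candidate for $t^*$ together with one of the three pulses above, omitting empty intervals. This family is fixed in advance and contains the pattern just found. Its size is at most
$$B(3J+1)^D\le4(100Q^3)^DB^3.$$
Also $\tau\le BJ$, and the reference runs at most $B(H+1)q^{\kappa D}$ rounds. All three quantities are at most $(C_0K/D)^{3D}$ for an absolute $C_0$. ∎

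**(Part II) Placing the patterns on the ring.**

**Lemma 2.** *In the setting of Lemma 1, suppose $s\ge900P^2\sqrt n$. There is a random input with $\mathrm{OPT}(b)\le P$ on which every controller with slack $\rho<D/8-1$ runs at least $n$ rounds with probability at least $1/2$.*

*Proof.* Let $\ell=\lceil6QP\sqrt n\rceil$, so that $2\ell P\le s$. Assign each pattern its own center on the ring, with centers at distance at least $2\ell$ from each other.

For a pulse $(I,a,\sigma)$ in the pattern with center $v$, let $f$ be the indicator of the devices at distance less than $2\sqrt a$ from $v$. Make two injections:
$$-\tfrac\sigma2f\ \text{ in slot }\min I,\qquad \tfrac\sigma2V^{N^*(I)}f\ \text{ in slot }\max I+1 .$$
Both are bounded by $1/2$. Both are supported at distance less than $2\sqrt a+P\le\ell$ from $v$.

Let $b_t^\circ$ be the sum of all injections in slot $t$, and let $b_t$ be $b^\circ_t$ minus its mean. This input depends only on $\Gamma^*_1,\dots,\Gamma^*_{t-1}$, so Lemma 1 applies to the controller. Let $x^\circ_t$ and $y_t^\circ$ be the states obtained by applying the two schedules to $b^\circ$. They have equal means, and centering them gives $x_t$ and $y_t$.

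*The reference is feasible.* Under $\Gamma^*$, the second injection of each pulse exactly cancels what remains of the first. At the end of any slot, each pattern has at most one uncancelled pulse, and different patterns have disjoint supports. Thus $\|y^\circ_t\|_{\max}\le1/2$. The common mean is then at most $1/2$ in magnitude, and $\|y_t\|_{\max}\le1$.

*A controller with few rounds is infeasible.* Suppose $\sum_t\Gamma_t<n$. Suppose also that the pattern at $v$ has at least $D/2$ pulses, all exposed at $T$.

First evaluate this pattern alone on the infinite line. With $p_a(m)=\Pr(|S_m|<2\sqrt a)$, a pulse contributes
$$\tfrac\sigma2\big[p_a(A+N^*(I))-p_a(A+N(I))\big]$$
at the center at time $T$. For $m\le a$, Chebyshev's inequality gives $p_a(m)\ge7/8$. For $m\ge Qa$, we have $p_a(m)\le5\sqrt a/\sqrt{\pi m}<3/8$. Each exposed pulse therefore contributes at least $1/4$, for a total of at least $D/8$.

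On the ring, wrap-around and the other patterns affect the value at $v$ only through walks with $|S_m|\ge\ell$. There are at most $2PD$ injections, each bounded by $1/2$ and followed by $m<n$ rounds. Since $D\le P$, their total effect is at most
$$2PD\cdot\frac12\cdot\frac{n}{2\ell^2}\le\frac12 .$$
Centering changes the value by at most another $1/2$. Hence $x_T(v)\ge D/8-1>\rho$, a contradiction. The second alternative of Lemma 1 thus cannot occur without the first. ∎

**(Part III) Choosing the parameters.** Let $D=2\lceil4\rho\rceil+10$, so that $8\rho+8<D\le20\rho$. For $\Lambda\ge2$, there is an absolute $C'$ such that $P=\Lambda^{C'\rho}$ satisfies $P\ge(C_0K/D)^{3D}$ whenever $0\le K\le\log_qs^2$. Let $K$ be the largest integer with $q^K\le s^2/(900P^2)^2$.

We have $\ln P=C'(\ln s)(\ln\Lambda)/\Lambda$ and $\ln s\ge\Lambda\ge1/c$. For small enough $c$, it follows that $P\le s^{1/8}$ and $K\ge\lfloor\log_qs\rfloor\ge\kappa D$. Lemma 2 now gives $\tau\le P$, $\mathrm{OPT}(b)\le P$, and
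$$\mathbb E\sum_t\Gamma_t\ge\frac{q^K}2\ge\frac{s^2}{4\cdot900^2P^4}.$$
The theorem follows for a large enough absolute $C$. ∎

## Appendix C: Proof of Theorem 2

All norms in this appendix are $\|\cdot\|_{\max}$ or the operator norm it induces.

**(Part I) Two estimates for the ring.** The binomial formula gives, for $m\ge1$,
$$\Pr(S_{m-1}=k)-\Pr(S_m=k)=\Pr(S_m=k)\,\frac{m/2-k^2}{m^2-m/2}.$$
Summing absolute values and using $\mathbb ES_m^2=m/2$ yields
$$\|V^{m-1}-V^m\|\le\frac2m,\qquad \|V^m-V^{m'}\|\le\min\Big\{2,\ 2\ln\frac{m'}{m}\Big\}\quad(1\le m\le m').\tag{5}$$

The eigenvalues of $V$ are $\cos^2(\pi k/s)$. By Cauchy–Schwarz and the symmetry of the ring,
$$\sum_j\big|(V^{s^2})_{ij}-1/s\big|\le\Big(\sum_{k=1}^{s-1}\cos^{4s^2}(\pi k/s)\Big)^{1/2}\le\Big(2\sum_{k\ge1}e^{-2\pi^2k^2}\Big)^{1/2}<\frac12 .$$
So $s^2$ rounds at least halve the norm of every element of $\mathcal X$.

**(Part II) Every completed phase contains at least $R$ reference rounds.** The error is at most $\rho-2$ at the start of a phase and at the end of every trigger slot. While the reference runs no rounds, the accumulated input is a difference of two reference states, so it has norm at most $2$. Each trigger therefore requires a reference round in that slot, or since the previous trigger or the start of the phase. This settles phases with $R$ triggers.

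It remains to show that a phase cannot end early if the reference has run at most $R$ rounds in it. From (2),
$$d_t=V^{\Gamma_t}d_{t-1}+V^{\Gamma_t}(\tilde y_t-y_t)-(I-V^{\Gamma_t})y_t.$$
Let $t_1,\dots,t_j$ be the triggers so far, and put $m_i=2R(u_j-u_i)$. Just after the $j$th burst, the controller's state minus $y_{t_j}$ equals
$$V^{m_0}d_{\rm start}+\sum_tV^{m(t)}(\tilde y_t-y_t)-\sum_{i=1}^j(V^{m_i}-V^{m_{i-1}})y_{t_i}.$$
Here $t$ ranges over the phase up to $t_j$, and $m(t)\ge2R$ counts the controller's rounds from slot $t$ through the burst. We bound the three terms.

- The first has norm at most $2$.
- In the second, $V^{m(t)}(\tilde y_t-y_t)=(V^{m(t)-\Gamma_t^*}-V^{m(t)})y_t$. By (5) this has norm at most $2\Gamma_t^*/R$, so the sum has norm at most $2$.
- For the third, take $0\le i<j$ and let $p$ be the highest ternary digit at which $u_i$ and $u_j$ differ. Then $u_j$ has digit $1$ at $p$, and $3^p/2<u_j-u_i<3^{p+1}/2$. So $m_0,\dots,m_{j-1}$ fall into at most $D$ consecutive groups, each spanning a factor below $3$. By (5), the terms within one group total at most $2\ln3$. At most $D$ other terms remain, each at most $2$. The total is at most $5D$.

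The error after the burst is thus at most $5D+5\le\rho-2$, and the phase does not end early.

**(Part III) Cost.** Since $R\le2^K$, the bursts of a phase total
$$2Ru_R\le R\,3^K\le12^K/R\le s^2/R$$
rounds. In the last slot of a phase, $V^{\Gamma_t^*}\tilde x_t=y_t+V^{\Gamma_t^*}d_{t-1}$ has norm at most $\rho+2$. Step 2 of the algorithm therefore adds at most $\Gamma_t^*+s^2\lceil\log_2(\rho+2)\rceil$ rounds.

A completed phase has at least $R$ reference rounds, so its ratio is at most
$$1+\big(1+\lceil\log_2(\rho+2)\rceil\big)s^2/R\le\rho s^2/R.$$
An unfinished phase either costs nothing, or costs at most $s^2/R$ and contains a reference round. Finally, $K\ge\frac12\ln s$ and $\rho/17\le D\le\rho/5$ give
$$R\ge\binom KD\ge(K/D)^D\ge\big((\ln s)/\rho\big)^{\rho/17}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Multiply all states by $a=1/60$, so that $\|y_t\|_{\max}\le a$. Define
$$h(z)=\cosh\|z\|,\qquad Z(x)=\sum_ih(x(i)),\qquad\Phi(d)=\sum_{n\ge0}\big(Z(V^nd)-s\big).$$
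The series converges on $\mathcal X$. Convexity gives $Z(Vx)\le Z(x)$. We also have $h(z+\xi)\le e^{\|\xi\|}h(z)$ and $\nabla^2h\preceq hI$. Hence
$$h(z+\xi)\le h(z)+\langle\nabla h(z),\xi\rangle+\tfrac32h(z)\|\xi\|^2\qquad(\|\xi\|\le1).\tag{6}$$

**Lemma 3.** *If $V$ is lazy, $d\in\mathcal X$ and $\|y\|_{\max}\le a$, then*
$$\Phi(Vd+Ly)\le\Phi(d)-\tfrac12Z(d)+s.$$

*Proof.* We have $\Phi(Vd)=\Phi(d)-Z(d)+s$ and $Z(Vd)\le Z(d)$. So it suffices to prove, for all $d\in\mathcal X$, that
$$\Phi(d+Ly)\le\Phi(d)+\tfrac12Z(d).\tag{7}$$
Write $y=\theta w$ with $\theta=1/30$ and $\|w\|_{\max}\le1/2$. Put $u_n=V^nd$, $w_n=V^nw$, and
$$E_n=\sum_{i,j}V_{ij}\,h(u_n(i))\,\|w_n(i)-w_n(j)\|^2 .$$

*Step 1: $\sum_nE_n\le8Z(d)$.* Let $g_n(i)=\sqrt{h(u_n(i))}$ and $c_n(i)=2-4\|w_n(i)\|^2\in[1,2]$. Since $h$ is log-convex, $\sqrt h$ is convex, and so $g_{n+1}\le Vg_n$ entrywise. Also $c_{n+1}=Vc_n+4v_n$, where laziness gives
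$$v_n(i)=\tfrac12\sum_{j,k}V_{ij}V_{ik}\|w_n(j)-w_n(k)\|^2\ge\tfrac12\sum_jV_{ij}\|w_n(i)-w_n(j)\|^2 .$$
The function $g^2/c$ is jointly convex, $V$ is doubly stochastic, and $Vg_n\ge g_n/2$. Therefore
$$\sum_i\frac{g_{n+1}^2}{c_{n+1}}\le\sum_i\frac{(Vg_n)^2}{Vc_n}-\sum_i\frac{4v_n(Vg_n)^2}{c_{n+1}\,Vc_n}\le\sum_i\frac{g_n^2}{c_n}-\frac{E_n}8 .$$
Summing over $n$ proves the step.

*Step 2: the linear term.* Let $\Delta(p,m)=h(p)-h(m)-\langle\nabla h(m),p-m\rangle\ge0$. Applying (6) to the inequality $\Delta(p-\xi,m)\ge0$ gives
$$\langle\nabla h(p)-\nabla h(m),\xi\rangle\le\Delta(p,m)+\tfrac32h(p)\|\xi\|^2\qquad(\|\xi\|\le1).\tag{8}$$
Define
$$G_n=Z(u_n)-Z(u_{n+1})=\sum_{i,j}V_{ij}\Delta(u_n(j),u_{n+1}(i)).$$
Laziness gives $\sum_i\Delta(u_n(i),u_{n+1}(i))\le2G_n$. By the symmetry of $V$,
$$\sum_i\langle\nabla h(u_n(i)),(Lw_n)(i)\rangle=\tfrac12\sum_{i,j}V_{ij}\big\langle\nabla h(u_n(j))-\nabla h(u_n(i)),\,w_n(j)-w_n(i)\big\rangle .$$
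Add and subtract $\nabla h(u_{n+1}(i))$ in each term, and apply (8) to both halves. The right side is then at most $\frac32G_n+\frac32E_n$.

*Step 3: summation.* We have $\|(Lw_n)(i)\|^2\le\sum_jV_{ij}\|w_n(i)-w_n(j)\|^2\le1$. So (6) and Step 2 give
$$Z(u_n+\theta Lw_n)-Z(u_n)\le\tfrac32\theta(G_n+E_n)+\tfrac32\theta^2E_n .$$
Since $\sum_nG_n\le Z(d)$, the sum over $n$ is at most $(13.5\,\theta+12\,\theta^2)Z(d)\le Z(d)/2$. This proves (7). ∎

Algorithm 2 ends each slot with $Z(x_t)\le8s$, which gives the stated slack. We now check the conditions of Fact 1.

*Common rounds* map $d$ to $Vd$ and do not increase $\Phi$.

*A controller-only round* maps $d$ to $Vd-Ly_t$. It is run only when $Z(x)>8s$, so $Z(d)>8e^{-a}s$. By Lemma 3, $\Phi$ falls by at least $(4e^{-a}-1)s\ge2.9s$.

*Reference-only rounds.* Suppose a slot has $m$ of them, and let $\hat d$ be the difference after its common rounds. Then $V^m(x_t-\hat d)=y_t$, so
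$$V^md_t=V^m\hat d+(I-V^m)y_t .$$
The right side results from applying $d\mapsto Vd+Ly_t$ to $\hat d$ exactly $m$ times. Lemma 3 thus gives $\Phi(V^md_t)\le\Phi(\hat d)+ms$. In addition,
$$\Phi(d_t)-\Phi(V^md_t)\le m(Z(d_t)-s)\le m(8e^a-1)s.$$
So $\Phi$ rises by at most $8.2\,ms$.

Fact 1 gives a ratio of at most $8.2/2.9<3$. ∎

## Appendix E: Proof of Theorem 4

We use the inner product of $\|\cdot\|_{\rm rms}$.

**(a)** The operator $L$ is positive definite on $\mathcal X$. Let $\Phi(d)=\langle d,L^{-1}d\rangle$. Common rounds do not increase $\Phi$, since $V$ is a contraction that commutes with $L$. Write $x$ and $y$ for the current states.

A controller-only round maps $d$ to $d-Lx$, with $\|x\|>\rho$ and $\|y\|\le1$. It changes $\Phi$ by
$$2\langle x,y\rangle-\langle x,(I+V)x\rangle\le2\|x\|-\frac{2}{\rho_*}\|x\|^2\le-\frac{2\rho(\rho-\rho_*)}{\rho_*}.$$

A reference-only round maps $d$ to $d+Ly$, with $\|x\|\le\rho$. Whatever the size of $y$, it changes $\Phi$ by
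$$2\langle x,y\rangle-\langle y,(I+V)y\rangle\le2\rho\|y\|-\frac2{\rho_*}\|y\|^2\le\frac{\rho^2\rho_*}2 .$$
Fact 1 gives the stated ratio.

**(b)** Since $M\ge2$, the space $\mathcal X$ contains a plane on which $V$ acts as multiplication by $\lambda_-$. All inputs will lie in this plane.

Let $b_1$ be a unit vector. Set $\Gamma_1^*=1$ if $\Gamma_1=0$, and $\Gamma_1^*=0$ otherwise. Then $\rho_*-1\le1-\lambda_-\le\|d_1\|\le1$. The reference runs no further rounds.

Suppose $\rho_*-1\le\|d_{t-1}\|\le2$. As $y$ ranges over the unit circle, $\|d_{t-1}+y\|$ takes every value between $\big|\|d_{t-1}\|-1\big|$ and $\|d_{t-1}\|+1$. This range includes $\rho_*$. Choose a unit vector $y_t$ attaining it, and set $b_t=y_t-y_{t-1}$.

Then $\|\tilde x_t\|=\rho_*>\rho$, which forces $\Gamma_t\ge1$. Hence $\|x_t\|\le\lambda_-\rho_*=2-\rho_*$, and therefore
$$\rho_*-1\le\|d_t\|\le3-\rho_*\le2.$$
By induction, the controller runs a round in each of the slots $2,\dots,\tau$, while the reference runs at most one round in total. Because the controller is deterministic, this construction defines a fixed input. ∎
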